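# How Much Can a Better Alignment Metric Help? Gaussian Contrastive Learning at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive learning compares two modalities through an alignment metric on a latent space. For Gaussian data and linear encoders, Baptista, Stuart and Tran showed that the choice of metric changes what can be learned. We optimize over all measurable encoders, and over all metrics whose superlevel sets have VC dimension at most $k$. This class covers cosine, Euclidean and hyperbolic similarity, late interaction, and ReLU fusion heads. For every nondegenerate Gaussian, with $I_i$ the mutual information of its $i$-th canonical pair, we show that the optimal population Kullback–Leibler loss is

$$\min_{n\ge k}\Big\{\frac n2\log\frac nk+\sum_{i>n}I_i\Big\}.$$

This holds for $k$ above a universal constant, up to universal constant factors, an additive error $\epsilon$, and a change of $k$ by a factor polylogarithmic in $k/\epsilon$. The noise may be arbitrarily small. For $d$ canonical pairs with squared correlations at least $1-1/d$, and for $2\le k=d^{o(1)}$, the optimal loss is $(\frac12+o(1))\,d\log d$. A tree metric on a one-dimensional latent space attains it, and the same deficit gives a sharp threshold for retrieval. The lower bounds rest on a dimension-free inequality for VC classes under Gaussian noise, which is nearly linear in $k$ and polynomial in the signal-to-noise ratio.

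## 1. Introduction

A contrastive model consists of two encoders and an alignment metric that compares their outputs. This paper asks how small the loss can be made, for Gaussian data, when both are optimized and only the complexity of the metric is constrained. Subsection 1.1 gives the background and Subsection 1.2 two examples. Subsection 1.3 lists the results, and Subsection 1.4 relates them to earlier work.

### 1.1. Context

Baptista, Stuart and Tran [1] view CLIP [2] as fitting a joint law $\mu(du,dv)$ by tilting the product of its marginals. From this viewpoint nothing singles out cosine similarity, and they propose the alignment metric as a design choice. They test the idea on Gaussian data with linear encoders. There, passing from the inner product to the squared distance allows a conditional covariance to be matched, and a limited embedding dimension leads to low-rank approximation of Eckart–Young type.

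This leaves open how far the idea can be taken. With nonlinear encoders and a nonlinear metric there is no matrix whose rank is constrained. The embedding dimension alone is not a constraint either, since one real number can encode the whole input.

We show that an Eckart–Young law nevertheless survives, with rank replaced by VC dimension. It has one new term. A strongly correlated direction beyond the rank budget costs only a logarithm of the compression ratio, however much information it carries.

### 1.2. Illustrative Examples

**Fusion heads.** Suppose two embeddings in $\mathbb R^{n_e}$ are concatenated and scored by a ReLU network of fixed depth and width $W$. Such a head can approximate any continuous metric on a compact set as $W$ grows. Its VC dimension, however, is $O(n_e\log(n_eW))$. Our lower bounds therefore depend on the width only through its logarithm, whatever the encoders.

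**Accurate measurements of a field.** Suppose two instruments measure the same $d$ coefficients of a Gaussian random field. As their noise tends to zero, the loss of every linear model of rank less than $d$ diverges. We show that a one-dimensional latent space keeps the loss below $\frac d2\log d+O(d)$ at every noise level. At low noise, no metric of VC dimension $d^{o(1)}$ improves the leading term.

### 1.3. Contributions and Paper Overview

All results concern Gaussian data at the population level.

- **(C1)** We bound the optimal conditional and joint losses from both sides, for every spectrum of canonical correlations. The bounds match up to constants, logarithmic factors in the complexity, and a small additive error.
- **(C2)** At low noise and subpolynomial complexity we find the exact leading term, and a metric that attains it.
- **(C3)** In the same regime we locate a sharp threshold for retrieval, and for every spectrum we bound the recall.
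- **(C4)** We prove a dimension-free inequality that limits how well a VC class can separate correlated Gaussian pairs from independent ones, with polynomial dependence on the noise level.

Section 2 defines the problem. Section 3 contains (C1) and (C2), Section 4 contains (C3), and Section 5 contains (C4). Proofs are in Appendices A–C. Appendix D states the standard facts that they use.

### 1.4. Literature Review

The closest work is the linear Gaussian theory of [1]. Stuart and Wolf [3] prove universal approximation for two-tower models when the embedding dimension may grow. Li, Zhang, Ying and Zhou [4] bound the error of inner-product scores from above by a spectral tail. Gulati et al. [5] place a neural head behind a low-dimensional bottleneck and study empirically the information that it captures.

Lower bounds for bilinear scores appear in work on the softmax bottleneck [6, 7], and in work on retrieval with prescribed relevance patterns [8, 9]. We know of no published bound of the kind in Theorem 3.1 for nonlinear encoders combined with general metrics.

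When the relation in Theorem 5.1 is equality of hash values, the theorem is a version of the lower bound for locality-sensitive hashing [10]. That proof uses positive definiteness, which general relations lack. Separating near from far pairs by a class of small dimension is also the subject of the disambiguation questions in [11, 12].

Several ingredients have antecedents.

- Our resampling step is a discrete analogue of Markovian projection [13].
- Comparing forward and backward entropies goes back to Föllmer [14].
- Entropy bounds for prediction in VC classes are due to Haussler, Kearns and Schapire [15].
- Using noise to control adaptively placed samples is familiar from smoothed online learning [16].
- Our upper bound combines correlated sampling [17] with hierarchical random partitions [18]. It is close in spirit to the dyadic decomposition of Li and El Gamal [19].

### 1.5. Notation

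Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\mathsf D$ for Kullback–Leibler divergence, $H$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information.

The standard Gaussian measure is $\gamma$. The law of two standard Gaussian vectors with cross-covariance $\rho\,\mathrm{Id}$ is $\gamma_\rho$. The noise operator is

$$P_\rho f(z)=\int f\big(\rho z+\sqrt{1-\rho^2}\,\xi\big)\,\gamma(d\xi).$$

For a set $S$ of pairs, $S_v=\{u:(u,v)\in S\}$. All sets and functions are Borel, and $k\ge1$ is an integer.

## 2. Contrastive Learning with a General Alignment Metric

### 2.1. Tiltings and Loss Functions

**Data Assumption 2.1.** The law $\mu$ of $(u,v)\in\mathbb R^{n_u}\times\mathbb R^{n_v}$ is Gaussian with positive definite covariance.

This assumption is in force throughout. Let $1>\sigma_1\ge\sigma_2\ge\cdots$ be the canonical correlations, extended by zeros. Put

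$$I_i=-\tfrac12\log(1-\sigma_i^2),\qquad I_{>n}=\sum_{i>n}I_i,\qquad I=I_{>0}=I(u;v).$$

Encoders $g_u,g_v$ with values in $\mathbb R^{n_e}$, together with an alignment metric $\mathrm{sim}$, define a real-valued *score* and a tilted measure:

$$\phi(u,v)=\mathrm{sim}\big(g_u(u),g_v(v)\big),\qquad \nu(du,dv)\propto e^{\phi(u,v)}\mu_u(du)\,\mu_v(dv).$$

The model conditional is $\nu_{u|v}\propto e^{\phi(\cdot,v)}\mu_u$, and $\nu_{v|u}$ is defined likewise. The losses of [1] are

$$\mathsf J_{u|v}=\mathbb E_v\,\mathsf D(\mu_{u|v}\|\nu_{u|v}),\qquad \mathsf J_{v|u}=\mathbb E_u\,\mathsf D(\mu_{v|u}\|\nu_{v|u}),$$

$$\mathsf J_{\rm cond}=\tfrac12(\mathsf J_{u|v}+\mathsf J_{v|u}),\qquad \mathsf J_{\rm joint}=\mathsf D(\mu\|\nu).$$

A loss is infinite if the required normalization fails. Up to an additive constant, $\mathsf J_{\rm cond}$ is the population CLIP loss. By the chain rule, $\mathsf J_{\rm joint}$ is at least each of the other three.

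### 2.2. Complexity of a Score

**Definition 2.2.** A score has *complexity at most $k$* if both families

$$\big\{\{u:\phi(u,v)>t\}\big\}_{v,t}\qquad\text{and}\qquad\big\{\{v:\phi(u,v)>t\}\big\}_{u,t}$$

have VC dimension at most $k$.

Composition with encoders cannot increase VC dimension. A bound for the metric therefore holds for all encoders and all temperatures.

**Proposition 2.3.** *For arbitrary encoders into $\mathbb R^{n_e}$, the complexity is at most:*

1. *$n_e+1$, for a monotone function of the inner product, cosine similarity, Euclidean distance or hyperbolic distance;*
2. *$Cn_e\log(2n_e)$, for late interaction $\sum_a\max_b\langle x_b,y_a\rangle$, where $n_e$ counts all coordinates of an embedding;*
3. *$Cn_eD\log(2n_eDW)$, for a ReLU network with $D$ hidden layers of width $W$ applied to both embeddings.*

The proof is in Appendix C.

**Optimization Problem 2.4.** Fix any one of the four losses. Find $\mathsf J_k^*$, its infimum over all scores of complexity at most $k$.

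Every statement about $\mathsf J_k^*$ below holds for each of the four choices.

## 3. Gaussian Setting

### 3.1. Arbitrary Spectrum

With linear encoders of rank $r$, the optimal loss is the tail $I_{>r}$. It is attained by the log density ratio of the first $r$ canonical pairs. For general encoders the tail is replaced by

$$\mathsf E(r)=\min_{n\ge r}\Big\{\frac n2\log\frac nr+I_{>n}\Big\},\tag{1}$$

where $n$ ranges over integers. The choice $n=r$ gives the linear value. Larger $n$ corresponds to packing $n$ canonical pairs into a budget of $r$.

**Theorem 3.1.** *There are universal constants $c,C$ such that the following hold for every $\mu$ satisfying Data Assumption 2.1.*

*(a) If $0<\epsilon<1$ and $R$ is an integer with $R\ge Ck\log^8(2k/\epsilon)$, then*

$$\mathsf J_k^*\ \ge\ \tfrac1{16}\,\mathsf E(R)-\epsilon .$$

*(b) If $r$ is an integer with $1\le r\le ck/\log(2k)$, then*

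$$\mathsf J_k^*\ \le\ C\,\mathsf E(r),$$

*and this bound is achieved with embedding dimension at most $2r$.*

Part (a) is proved in Appendix B and part (b) in Appendix C. No constant depends on the dimensions or on how close the correlations are to one.

The theorem also shows when linear encoders are competitive.

**Corollary 3.2.** *In Theorem 3.1(a), suppose that $\sigma_{R+1}^2\le1-1/T$ for some $T\ge1$. Then*

$$\mathsf J_k^*\ge\tfrac1{16}I_{>\lceil RT\rceil}-\epsilon.$$

*Proof.* For $n\ge RT$, increasing $n$ by one raises $\frac n2\log\frac nR$ by at least $\frac12\log T\ge I_{n+1}$. So the minimum defining $\mathsf E(R)$ is attained at some $n\le\lceil RT\rceil$. ∎

Thus a linear model of rank $\lceil RT\rceil$ has loss at most $16(\mathsf J_k^*+\epsilon)$.

### 3.2. Low Noise

**Theorem 3.3.** *Let $n_u=n_v=d\to\infty$, and suppose that $\sigma_d^2\ge1-1/d$. Let $2\le k=d^{a+o(1)}$ with $0\le a<1$. Then, uniformly in the correlations,*

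$$\Big(\max\Big\{1-2a,\frac{1-a}3\Big\}-o(1)\Big)\frac d2\log d\ \le\ \mathsf J_k^*\ \le\ \big(1-a+o(1)\big)\frac d2\log d .$$

*In particular, $\mathsf J_k^*=(\frac12+o(1))\,d\log d$ when $a=0$. This value is attained with complexity two and a one-dimensional latent space.*

The proof is in Appendices B and C. The optimal construction sends each input to a leaf of a tree, and scores a pair by its lowest common ancestor.

## 4. Retrieval

Fix a score, and then draw $N\ge2$ independent pairs $(u^i,v^i)$ from $\mu$. Given the query $v^1$, return an index maximizing $\phi(u^i,v^1)$, with ties broken uniformly. The *recall* $\mathsf R_N(\phi)$ is the probability of returning index $1$.

Retrieval needs only a correct ranking, so it could be much easier than fitting a conditional law. The next theorem shows that the same deficit limits it.

**Theorem 4.1.**

*(a) With $R$ and $\epsilon$ as in Theorem 3.1(a), every score of complexity at most $k$ satisfies*

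$$\mathsf R_N(\phi)\log N\le I-\tfrac1{16}\mathsf E(R)+\epsilon+\log2 .$$

*(b) In the setting of Theorem 3.3 with $a=0$, fix $0<\epsilon<\frac12$. The supremum of $\mathsf R_N(\phi)$ over scores of complexity at most $k$ tends to*

$$\begin{cases}1&\text{if }\ \log N\le I-(\frac12+\epsilon)\,d\log d,\\[2pt]0&\text{if }\ \log N\ge I-(\frac12-\epsilon)\,d\log d.\end{cases}$$

The proof is in Appendices B and C. The loss used for training plays no role in this statement.

## 5. VC Classes under Gaussian Noise

All the lower bounds come from the following inequality.

**Theorem 5.1.** *Let $T\ge2$ and suppose that $\sigma_1^2\le1-1/T$. Let $S$ be a set of pairs such that $\{S_v\}_v$ has VC dimension at most $k$ and $\mu_u(S_v)\le e^{-t}$ for every $v$, where $t>0$. Then for every $0<\delta<1$:*

*(a) $\ \mu(S)\le\delta+C\,kT^3\log^4(2kT/\delta)\,/\,t$;*

*(b) $\ \mu(S)\le\delta$ whenever $t\ge Ck^2T\log(2k)\log(2kT/\delta)$.*

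Part (a) is nearly linear in $k$ and polynomial in $T$. The loss is governed by $\log T$, so a fixed power of $T$ costs only a constant factor in Theorem 3.1. Part (b) is nearly linear in $T$, which gives the constant $\frac12$ in Theorem 3.3.

The proof, in Appendix A, moves a Gaussian cloud away from $v$ in small steps while preserving the expected fraction of the cloud that lies in $S_v$. Each step is resampled conditionally on the labels that $S_v$ gives to a local sample. Adding the entropy costs of the steps gives (b).

For (a), a small fraction of the steps is left uncontrolled. We then compute the entropy of the path forwards and backwards in time. The uncontrolled steps create a difference between the two computations, and that difference is bounded by the information in the labels. To bound this information we need sample locations that reveal little about the path but still determine the labels along it. The next lemma supplies them.

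**Lemma 5.2.** *Let $A$ be a random member of a class of VC dimension at most $k$. Let $x,\zeta,\xi_1,\dots,\xi_{M^2}$ be independent standard Gaussian vectors, independent of $A$. For $0\le r\le\frac14$, let $\Lambda$ be the vector of labels that $A$ gives to the points $\sqrt r\,\zeta+\sqrt{1-r}\,\xi_i$. Then*

$$H\big(1_A(x)\mid x,\zeta,\xi,\Lambda\big)\le\frac{3k\log(M+1)}M .$$

In high dimension, the cluster around $\sqrt r\,\zeta$ is nearly singular with respect to the law of $x$. Its labels still predict the label of $x$, with a sample size that does not depend on the dimension.

## 6. Discussion and Outlook

Formula (1) separates two regimes for the design question raised in [1]. When the discarded correlations are bounded away from one, no metric of complexity $k$ substantially improves on a linear model of slightly larger rank. When they are close to one, nonlinear encoders with a hierarchical metric improve on linear models by an unbounded amount, and (1) gives the loss that remains.

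We have not found the exact constant in Theorem 3.3 for $a>0$. Replacing $T^3$ by $T$ in Theorem 5.1(a) would show that the upper bound there is sharp. The logarithmic exponents have not been optimized. The upper bounds are existence results, and say nothing about finding the encoders by training.

## References

1. R. Baptista, A. Stuart, S. Tran. A mathematical perspective on contrastive learning. arXiv:2505.24134, 2025.
2. A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.
3. A. Stuart, F. Wolf. Expressivity in multimodal contrastive learning. arXiv:2608.17203, 2026.
4. Y. Li, Z. Zhang, Y. Ying, D.-X. Zhou. Approximation in contrastive representation learning. arXiv:2610.15388, 2026.
5. P. Gulati, E. Abdelaleem, A. Sederberg, I. Nemenman. Mutual information and task-relevant latent dimensionality. arXiv:2602.08105, 2026.
6. Z. Yang, Z. Dai, R. Salakhutdinov, W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. ICLR, 2018.
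7. O.-E. Ganea, S. Gelly, G. Bécigneul, A. Severyn. Breaking the softmax bottleneck via learnable monotonic pointwise non-linearities. ICML, 2019.
8. O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
9. K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
10. R. O'Donnell, Y. Wu, Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). ACM Trans. Comput. Theory 6, 2014.
11. N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
12. A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak. Borsuk–Ulam and replicable learning of large-margin halfspaces. arXiv:2503.15294, 2025.
13. I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. Probab. Theory Related Fields 71, 1986.
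14. H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.
15. D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. Machine Learning 14, 1994.
16. N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. FOCS, 2021.
17. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM 49, 2002.
18. M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS, 1998.
19. C. T. Li, A. El Gamal. Distributed simulation of continuous random variables. IEEE Trans. Inform. Theory 63, 2017.
20. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory Ser. A 69, 1995.
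21. E. Nelson. The free Markoff field. J. Funct. Anal. 12, 1973.
22. M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6, 1996.

## Appendix A. Proof of the Inequality for VC Classes

Labels (F1)–(F7) refer to Appendix D.

### A.1. Preliminaries

**Reduction to equal correlations.** Pass to canonical coordinates, adding unused independent coordinates so that $n_u=n_v=d$. If $\rho>0$ and $\sigma_1\le\rho<1$, we may write

$$v_i=(\sigma_i/\rho)\,\tilde v_i+(1-\sigma_i^2/\rho^2)^{1/2}\,\xi_i,$$

where $(u,\tilde v)\sim\gamma_\rho$ and $\xi$ is an independent standard Gaussian vector. Fixing $\xi$ only reindexes the sections $S_v$. So it suffices to prove Theorem 5.1 for $\mu=\gamma_\rho$ with $\rho^2=1-1/T$.

**Lemma A.1.** *Let $\mathcal C$ have VC dimension at most $k$, and let $\theta\ge0$ satisfy $80k\theta^2\le1$. There is a function $W\ge0$ with $\|W\|_{L^3(\gamma)}\le C\theta\sqrt k$ such that*

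$$\Big|P_\theta f(z)-\int f\,d\gamma\Big|\le W(z)\,\gamma(A\triangle B)^{2/3},\qquad f=1_A-1_B,$$

*for all $z$ and all $A,B\in\mathcal C\cup\{\emptyset,\mathbb R^d\}$.*

*Proof.* Put $q=16k$ and $\theta'=\theta\sqrt{5q}\le1$, so that $P_\theta=P_{1/\sqrt q}\,P_{\theta'}\,P_{1/\sqrt5}$. The middle operator contracts centered functions in $L^2$ by the factor $\theta'$. Applying (F4) to the outer two gives

$$\Big\|P_\theta f-\int f\,d\gamma\Big\|_q\le\theta'\|f\|_{6/5}.$$

For $j\ge0$, (F3) gives a $2^{-j}$-net $\mathcal N_j$ of the enlarged class with at most $(32\cdot2^j)^k$ members. Let $M_j(z)$ be the maximum of $|P_\theta f(z)-\int f\,d\gamma|$ over all $f=1_B-1_{B'}$ with $B,B'\in\mathcal N_j\cup\mathcal N_{j+1}$ and $\gamma(B\triangle B')\le3\cdot2^{-j}$. There are at most $(128\cdot2^j)^{2k}$ such functions. Hence

$$\|M_j\|_q\le(128\cdot2^j)^{1/8}\,\theta'\,(3\cdot2^{-j})^{5/6}\le C\theta'\,2^{-17j/24}.$$

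Suppose $2^{-j-1}<\gamma(A\triangle B)\le2^{-j}$. Approximate $A$ and $B$ in $\mathcal N_j,\mathcal N_{j+1},\dots$ and telescope. This bounds the left side in the lemma by $3\sum_{i\ge j}M_i(z)$. The approximations converge at every $z$, because the measure defining $P_\theta f(z)$ is absolutely continuous with respect to $\gamma$. For the same reason the left side vanishes if $\gamma(A\triangle B)=0$.

Take $W=5\sum_i2^{2i/3}M_i$. The norms are summable since $17/24>2/3$. ∎

By Hölder's inequality, if the sections of $S$ lie in $\mathcal C$ and $80k\theta^2\le1$, then

$$|\gamma_\theta(S)-\gamma_0(S)|\le C\theta\sqrt k\,\min\{\gamma_0(S),\,1-\gamma_0(S)\}^{2/3}.\tag{2}$$

**Proof of Lemma 5.2.** Call the entropy in question $h$. Take independent standard Gaussian vectors $b,e_i,e_i'$, independent of $A$. For $i\le M$ put

$$\zeta_i=\frac{b+e_i}{\sqrt2},\qquad x_i=\sqrt{2r}\,(b-e_i)+\sqrt{1-4r}\,e_i'.$$

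These are standard Gaussian vectors. The correlation of $\zeta_i$ and $x_j$ is $\sqrt r$ if $i\ne j$, and zero if $i=j$.

Around each $\zeta_i$ draw a fresh cluster as in the lemma, with labels $\Lambda_i$. Put $y_i=1_A(x_i)$. All entropies below are conditional on all these Gaussian vectors, which are independent of $A$.

Since $x_i$ is independent of the $i$-th cluster and its center, $H(y_i\mid\Lambda_i)=h$. For $j\ne i$, given $\zeta_i$, the point $x_j$ is one more independent draw from that cluster. So (F2) gives

$$H(y_j\mid\Lambda_i)\le \frac{k\log(M^2+2)}{M^2+1}\le\frac{2k\log(M+1)}{M^2}.$$

Write $y_{-i}=(y_j)_{j\neq i}$. Then

$$h\le H(y_i\mid y_{-i})+H(y_{-i}\mid\Lambda_i)\le H(y_i\mid y_{-i})+\frac{2k\log(M+1)}M .$$

By the chain rule and (F1), $\sum_iH(y_i\mid y_{-i})\le H(y)\le k\log(M+1)$. Averaging over $i$ finishes the proof. ∎

### A.2. The Resampling Chain

Put $L=\log(9k)$ and $\bar\alpha=(1-1/(2T))^{1/2}$. The chain has three parameters:

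- a step size $0<s\le1/(160kT)$, with $\lambda=\sqrt{1-s}$;
- a number of steps $\ell\ge L/s$;
- a deterministic set $\mathcal F\subset\{0,\dots,\ell-1\}$ of *free* steps. The other steps are *controlled*.

Let $n=\lceil C(k\ell/\delta)^2\rceil$. Set $\alpha_0=\rho$. At a controlled step set $\alpha_{j+1}=\alpha_j$, and at a free step set $\alpha_{j+1}=\min\{\alpha_j/\lambda^2,\bar\alpha\}$. Put $\tau_j=1-\alpha_j^2\lambda^2$, so that $\tau_j\ge1/(2T)$.

Draw $v\sim\gamma$, and put $A=S_v$ and $w_0=v$. Step $j$ is as follows.

1. With fresh $\xi_j\sim\gamma$, put $c_j=\lambda w_j+\sqrt s\,\xi_j$. Define $z_j$ by $w_j=\lambda c_j+\sqrt s\,z_j$.
2. Put $A_j=\{x:\alpha_j\lambda c_j+\sqrt{\tau_j}\,x\in A\}$. Draw a fresh sample $X_j\sim\gamma^{\otimes n}$, and let $Y_j\in\{0,1\}^n$ be its labels under $A_j$.
3. Let $q_j$ be the conditional law of $z_j$ given $(c_j,X_j,Y_j)$. Put $a_j=\mathbb E\,\mathsf D(q_j\|\gamma)$.
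4. If the step is controlled, use fresh randomness to draw $(z_j',g_j)$ from a measurably chosen optimal quadratic coupling of $q_j$ and $\gamma$. If it is free, draw a fresh $z_j'=g_j\sim\gamma$.
5. Put $w_{j+1}=\lambda c_j+\sqrt s\,z_j'$.

If $w_j\sim\gamma$, then $c_j,z_j,X_j$ are independent and standard Gaussian. In both kinds of step, $(c_j,z_j')$ then has the law of $(c_j,z_j)$. By induction, $w_j\sim\gamma$ for every $j$.

Each $g_j$ is standard Gaussian conditionally on everything drawn before it. Also, by (F1),

$$a_j=I(z_j;Y_j\mid c_j,X_j)\le k\log(n+1).$$

Finally, put $u'=\alpha_\ell w_\ell+\sqrt{1-\alpha_\ell^2}\,\xi$ with fresh $\xi\sim\gamma$. Let $Q$ be the law of $(u',v)$. Let $Q_0$ be its law when every $z_j'$ is replaced by a fresh standard Gaussian vector.

**Lemma A.2.**

1. *If $|\mathcal F|\le1/(8Ts)$, then $Q(S)\ge\mu(S)-\delta/4$.*
2. *$Q_0(S)\le Ce^{-2t/3}$.*
3. *$\mathsf D(Q\|Q_0)\le\sum_{j\notin\mathcal F}a_j$.*

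*Proof.* (1) Put $F_j=\mathbb E\,P_{\alpha_j}1_A(w_j)$. Then $F_0=\mu(S)$ and $F_\ell=Q(S)$.

We have $\lambda^{-2|\mathcal F|}\le e^{1/(4T)}\le\bar\alpha/\rho$. So $\alpha_{j+1}=\alpha_j/\lambda^2$ at every free step, and the semigroup property gives $F_{j+1}=F_j$.

At a controlled step,

$$P_{\alpha_j}1_A(w_j)=P_\theta1_{A_j}(z_j),\qquad\theta^2=\alpha_j^2s/\tau_j\le1/(80k).$$

Draw $v^*$ independently from the conditional law of $v$ given $(c_j,X_j,Y_j)$, and define $A_j^*$ from $v^*$ as in step 2. Then $(c_j,v^*,z_j)$ has the law of $(c_j,v,z_j')$. Therefore

$$F_j-F_{j+1}=\mathbb E\,P_\theta(1_{A_j}-1_{A_j^*})(z_j).$$

Given $c_j$, the vector $z_j$ is standard Gaussian, and both sets lie in a fixed class of VC dimension at most $k$. Apply Lemma A.1 and Hölder's inequality conditionally on $c_j$, and then Jensen's inequality. This gives

$$|F_j-F_{j+1}|\le C\big(\mathbb E\,\gamma(A_j\triangle A_j^*)\big)^{2/3}.$$

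For a fresh $x\sim\gamma$, let $p$ be the probability that $x\in A_j$ given $(x,c_j,X_j,Y_j)$. The last expectation equals $\mathbb E[2p(1-p)]$. Binary entropy is at least $2p(1-p)$, so (F2), applied given $c_j$, bounds it by $k\log(n+2)/(n+1)$. Our choice of $n$ then gives $|F_j-F_{j+1}|\le\delta/(4\ell)$. Sum over $j$.

(2) We have $Q_0=\gamma_\theta$ with $\theta=\alpha_\ell(1-s)^\ell\le1/(9k)$. Apply inequality (2) of Subsection A.1, using $\gamma_0(S)\le e^{-t}$.

(3) Apply the chain rule to $v,(\xi_j,X_j,z_j')_j,\xi$, and then data processing. ∎

### A.3. Proof of Theorem 5.1(b)

Take $s=1/(160kT)$, $\ell=\lceil L/s\rceil$ and $\mathcal F=\emptyset$.

Let $p_j$ be the conditional probability, given $(c_j,X_j)$, of the observed value of $Y_j$. By Bayes' formula, $dq_j/d\gamma\le1/p_j$. By (F1), there are at most $(n+1)^k$ possible values of $Y_j$ given $(c_j,X_j)$. So, with probability at least $1-\delta/4$, every $p_j$ is at least $\delta/(4\ell(n+1)^k)$.

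On this event, the likelihood ratio of the chain with respect to the chain defining $Q_0$ is at most $(4\ell(n+1)^k/\delta)^\ell$. Lemma A.2 gives

$$\mu(S)\le\frac\delta2+C\Big(\frac{4\ell(n+1)^k}\delta\Big)^{\ell}e^{-2t/3}.$$

Here $\ell\le CkT\log(2k)$ and $\log n\le C\log(2kT/\delta)$. So the last term is at most $\delta/2$ under the stated condition on $t$. ∎

### A.4. Time Reversal

From now on set

$$\kappa=\frac1{64TL},\qquad s=\frac{\kappa}{200kT}.$$

Choose $\ell$ to be a multiple of $k$ with $L\le s\ell\le2L$.

**Lemma A.3.** *For every $\mathcal F$ and every window $\mathcal W$ of $k$ consecutive steps,*

$$\sum_{j\in\mathcal W}a_j\le\Big(1+\frac\kappa2\Big)\sum_{j\in\mathcal W\setminus\mathcal F}a_j+Ck\log(2kT/\delta).$$

*Proof.* Number the steps of the window $0,\dots,k-1$. Its initial state $w_0$ has law $\gamma$. Put $\omega=2/\kappa$ and $M=(kn)^2$.

*Step 1: sample locations.* With fresh $\xi_l'\sim\gamma$, define

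$$e_l=\xi_l'-\omega^{-1/2}\lambda^{2(k-1-l)}(z_l'-g_l),\qquad \Xi_j=w_k+\sqrt{\omega s}\sum_{l=j}^{k-1}e_l .$$

Unroll the recursion from $c_j$ to $w_k$. The coefficient of $z_l'$ is $\sqrt s\,\lambda^{2(k-1-l)}$. So in $\Xi_j$, each $z_l'$ with $l\ge j$ is replaced by $g_l$.

The vectors $g_l$ for $l\ge j$, $\xi_l$ for $l>j$, and $\xi_l'$ are independent standard Gaussians, independent of $(v,c_j,X_j)$. Hence, with $\beta_j=\lambda^{2(k-j)-1}$,

$$\Xi_j=\beta_jc_j+\big(1-\beta_j^2+\omega s(k-j)\big)^{1/2}\zeta_j,$$

where $\zeta_j\sim\gamma$ is independent of $(v,c_j,X_j)$. Put

$$r_j=\frac{\alpha_j^2\lambda^2\big(1-\beta_j^2+\omega s(k-j)\big)}{\beta_j^2\,\tau_j}.$$

Since $\beta_j^2\ge1-2ks\ge\frac12$ and $\tau_j\ge1/(2T)$, we have $r_j\le4T(2+\omega)ks\le\frac14$.

With fresh $\xi''_{ji}\sim\gamma$, for $j<k$ and $i\le M^2$, define

$$U_{ji}=\frac{\alpha_j\lambda}{\beta_j}\,\Xi_j+\sqrt{\tau_j(1-r_j)}\,\xi''_{ji}=\alpha_j\lambda c_j+\sqrt{\tau_j}\Big(\sqrt{r_j}\,\zeta_j+\sqrt{1-r_j}\,\xi''_{ji}\Big).$$

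Let $\Lambda=(1_A(U_{ji}))_{j,i}$. The first expression shows that all the locations are functions of $O=(w_k,e,\xi'')$. By (F1),

$$H(\Lambda\mid O)\le k\log(kM^2+1).\tag{3}$$

The second expression shows that, given $c_j$, Lemma 5.2 applies to $A_j$, the $j$-th cluster, and each point of $X_j$. Further conditioning only lowers entropy, so

$$H(Y_j\mid c_j,X_j,O,\Lambda)\le\frac{3nk\log(M+1)}M .\tag{4}$$

*Step 2: forward entropy.* Let $\mathbb P$ be the law of

$$\big(w_0,\ (c_j,X_j,w_{j+1})_{j<k},\ e,\ \xi''\big).$$

Define a reference law $\mathbb P_0$ for the same variables. Under it, $w_0,c_0,w_1,\dots,w_k$ is the stationary Gaussian Markov chain with successive correlations $\lambda$. The variables $X,e,\xi''$ are standard Gaussian and independent of that chain and of each other.

Apply the chain rule in the displayed order. The variables $w_0,c_j,X_j,\xi''$ contribute nothing, and neither does $w_{j+1}$ at a free step. At a controlled step, the conditional law of $z_j'$ is a mixture of the laws $q_j$. By convexity it contributes at most $a_j$.

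The conditional law of $e$ is a mixture of translates of a standard Gaussian. By convexity and (F5), it contributes at most

$$\frac1{2\omega}\sum_l\mathbb E|z_l'-g_l|^2\le\frac1\omega\sum_{l\notin\mathcal F}a_l .$$

Thus

$$\mathsf D(\mathbb P\|\mathbb P_0)\le\Big(1+\frac\kappa2\Big)\sum_{j\notin\mathcal F}a_j .\tag{5}$$

*Step 3: backward entropy.* Reveal the same variables in the order

$$(O,X),\ c_{k-1},\ z_{k-1},\ c_{k-2},\ z_{k-2},\ \dots,\ c_0,\ z_0 .$$

Let $B_j$ be everything revealed before $z_j$. Under $\mathbb P_0$, the vector $z_j$ is standard Gaussian and independent of $B_j$, by the Markov property.

Write $\mathsf d(z\mid B)=\mathbb E\,\mathsf D(\mathrm{Law}(z\mid B)\,\|\,\gamma)$, computed for the actual chain. Dropping nonnegative terms from the chain rule gives

$$\sum_j\mathsf d(z_j\mid B_j)\le\mathsf D(\mathbb P\|\mathbb P_0).\tag{6}$$

Conditioning increases $\mathsf d$, so

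$$\begin{aligned}a_j=\mathsf d(z_j\mid c_j,X_j,Y_j)&\le\mathsf d(z_j\mid B_j,\Lambda,Y_j)\\&\le\mathsf d(z_j\mid B_j)+I(z_j;\Lambda\mid B_j)+H(Y_j\mid B_j,\Lambda).\end{aligned}$$

Sum over $j$. The first terms are bounded by (5) and (6). The second terms sum to at most $H(\Lambda\mid O)$ by the chain rule, so (3) applies. By (4), the third terms sum to at most $3k^2n\log(M+1)/M\le Ck$. Finally, $\log(kM^2+1)\le C\log(2kT/\delta)$. ∎

### A.5. Proof of Theorem 5.1(a)

Choose $\mathcal F$ at random, including each step independently with probability $\kappa$. The number $a_j$ depends only on which earlier steps are free. So averaging over $\mathcal F$ gives

$$\mathbb E_{\mathcal F}[a_j1_{j\notin\mathcal F}]=(1-\kappa)\,\mathbb E_{\mathcal F}a_j .$$

Since $(1+\kappa/2)(1-\kappa)\le1-\kappa/2$, Lemma A.3 bounds the expected sum of the $a_j$ over one window by $Ck\log(2kT/\delta)/\kappa$. The steps split into $\ell/k\le400TL/\kappa$ windows. Hence

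$$\mathbb E_{\mathcal F}\sum_ja_j\le CkT^3L^3\log(2kT/\delta).$$

Also $\mathbb E|\mathcal F|=\kappa\ell\le1/(32Ts)$. By Markov's inequality, some $\mathcal F$ satisfies both

$$|\mathcal F|\le\frac1{8Ts}\qquad\text{and}\qquad\sum_ja_j\le CkT^3\log^4(2kT/\delta).$$

Fix this set. By (F6) and Lemma A.2,

$$Q(S)\,(2t/3-C)\le\sum_ja_j+\log2,\qquad \mu(S)\le Q(S)+\delta/4 .$$

Since $Q(S)\le1$, the claim follows. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1. From Sets to Scores

Call a function $h(u,v)$ *admissible* if $\int e^{h(u,v)}\mu_u(du)\le1$ for every $v$, and the sets $\{h(\cdot,v)>t\}$ form a class of VC dimension at most $k$. Put $J(h)=I-\mathbb E_\mu h$. By (F6), $J(h)\ge0$.

Let $\phi$ have complexity at most $k$ and finite loss $\mathsf J_{u|v}$. Then

$$h=\phi-\log\int e^{\phi(u',v)}\mu_u(du')$$

is admissible, and $\mathsf J_{u|v}=J(h)$. Here and below, on the null set of $v$ where a normalization fails we substitute a fixed good value of $v$. By symmetry and the chain rule, it is enough to bound $J(h)$ from below for admissible $h$.

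Let $\Psi(t)$ be the supremum of $\mu(S)$ over all $\mu$ and $S$ allowed in Theorem 5.1, for given $k,T,t$. It is nonincreasing in $t$. Part (b) of that theorem gives

$$\Psi(t)\le2kT\,e^{-t/B},\qquad B=Ck^2T\log(2k).$$

Put $t_1=B\log(2kTB)$, so that $\int_{t_1}^\infty\Psi\le1$. On $[0,t_1]$ we may use $\Psi\le1$. On $[1,t_1]$ we may instead use part (a) with $\delta=1/t_1$. These two estimates give

$$\int_0^\infty\Psi(t)\,dt\le\Gamma(k,T):=C\min\big\{k^2T\log^2(2kT),\ kT^3\log^5(2kT)\big\}.\tag{7}$$

For $T\ge2$ define

$$G_T=\sum_i\min\{I_i,\tfrac12\log T\},\qquad n_T=\#\{i:I_i>\tfrac12\log T\}.$$

Note that $n_T\le3G_T$.

**Lemma B.1.** *For every $\mu$, $k$ and $T\ge2$ there is a nonincreasing function $\chi$ with $\int_0^\infty\chi\le\frac12\sqrt{3G_T}+\Gamma(k,T)$ and the following property. If $t>0$, the family $\{S_v\}_v$ has VC dimension at most $k$, and $\mu_u(S_v)\le e^{-(I-G_T)-2t}$ for all $v$, then $\mu(S)\le\chi(t)$.*

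*Consequently, every admissible $h$ satisfies*

$$J(h)\ge G_T-\sqrt{3G_T}-2\Gamma(k,T).\tag{8}$$

*Proof.* Use canonical coordinates. For $i\le n_T$, let $y_i$ be $v_i$ plus independent Gaussian noise. By continuity, the noise variance can be chosen so that $I(u_i;v_i\mid y_i)=\frac12\log T$. Given $y$, the pair $(u,v)$ is then Gaussian with squared canonical correlations at most $1-1/T$.

Let $\iota=\log(d\mu_{u|y}/d\mu_u)$. Its mean is $\bar\iota=I(u;y)=I-G_T$. By (F7), its variance is at most $n_T$.

For fixed $y$, the sections of $S\cap\{\iota\le\bar\iota+t\}$ have VC dimension at most $k$ and $\mu_{u|y}$-measure at most $e^{-t}$. Applying the definition of $\Psi$ conditionally on $y$ gives

$$\mu(S)\le\chi(t):=\Pr(\iota>\bar\iota+t)+\Psi(t).$$

The bound on $\int\chi$ follows from (7) and $\mathbb E(\iota-\bar\iota)^+\le\frac12\sqrt{n_T}$.

For (8), take $S=\{h>\bar\iota+2t\}$, whose sections are small enough by Markov's inequality. Integrating in $t$ gives $\mathbb E_\mu h\le\bar\iota+2\int_0^\infty\chi$. ∎

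### B.2. Weak Correlations

**Lemma B.2.** *If $\sigma_{r+1}^2\le\frac12$, then every admissible $h$ satisfies*

$$J(h)\ge I_{>r}-Ck\log^7(2k)\,I_{r+1}.$$

*Proof.* First let $r=0$ and $\rho=\sigma_1$. Since $\rho^2\le2I_1$, it suffices to prove

$$\mathbb E_\mu h\le C\rho^2k\log^7(2k).\tag{9}$$

By the reduction in Subsection A.1 we may take $\mu=\gamma_\rho$.

*Case 1: $80k\rho^2\le1$.* Put $g=2(e^{h/2}-1)$, so that $g\ge h$. Let $\|g\|$ be its norm in $L^2(\gamma_0)$. Admissibility gives $\mathbb E_{\gamma_0}g\le-\|g\|^2/4$. Integrate (2) over the superlevel sets of $g$ and use Chebyshev's inequality:

$$\mathbb E_{\gamma_\rho}g-\mathbb E_{\gamma_0}g\le C\rho\sqrt k\int_0^\infty\gamma_0(|g|\ge t)^{2/3}\,dt\le C\rho\sqrt k\,\|g\|.$$

Hence $\mathbb E_\mu h\le C\rho\sqrt k\,\|g\|-\|g\|^2/4\le C\rho^2k$.

*Case 2: $80k\rho^2>1$.* Put $m=\lfloor1/(2\rho^2)\rfloor$. Then $1\le m\le40k$ and $1/m\le4\rho^2$. Take independent standard Gaussian vectors $u^1,\dots,u^m,\xi$, and set

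$$v=\rho\sum_iu^i+\sqrt{1-m\rho^2}\,\xi .$$

Each $(u^i,v)$ has law $\gamma_\rho$. The squared canonical correlations between the tuple $(u^i)_i$ and $v$ are at most $\frac12$.

For $t>0$, consider

$$h_t=t\cdot\#\{i:h(u^i,v)>t\}-m\log2 .$$

For each $v$, the integral of $e^{h_t}$ over the tuple is at most one. By (F1), the superlevel sets of $h_t$ have at most $(m+2)(Mm+1)^k$ traces on $M$ tuples. So they have VC dimension at most $k'=\lceil Ck\log(2k)\rceil$.

By Markov's inequality and (7), $\mathbb Eh_t\le\Gamma(k',2)\le Ck\log^6(2k)$. Dividing by $m$ gives

$$\mu(h>t)\le C\rho^2k\log^6(2k)/t .$$

Integrate this over $[1,t_1]$, with $t_1$ taken for $T=2$. The ranges $[0,1]$ and $[t_1,\infty)$ each contribute at most one. This proves (9).

For general $r$, split $u=(u',u'')$ and $v=(v',v'')$ after the first $r$ canonical coordinates. Put

$$h'(u',v)=\log\int e^{h(u',u'',v)}\mu_{u''}(du'').$$

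By (F6), $\mathbb E_\mu h'\le I(u';v)=I-I_{>r}$. For almost every $(u',v')$, the function $h-h'$ is admissible for the pair $(u'',v'')$, which is independent of $(u',v')$. Apply (9) to it with $\rho=\sigma_{r+1}$, and add the two bounds. ∎

### B.3. Proof of Theorem 3.1(a)

Let $J=J(h)$ be finite. Put $k_1=Ck\log^7(2k)$ with $C$ large. Using $\sqrt{3G}\le G/2+3/2$ in (8), and Lemma B.2, we have

$$J\ge\tfrac12G_T-k_1T^4\quad(T\ge2),\qquad\qquad J\ge I_{>r}-k_1I_{r+1}\quad(r\ge n_2).\tag{10}$$

The hypothesis on $R$ ensures that $R\ge k_1\big(192+\log(64k_1/\epsilon)\big)$.

*Case 1: $G_2\ge64k_1$.* The function $T\mapsto G_T$ is continuous and bounded. So there is $T\ge2$ with $G_T=4k_1T^4$. For this $T$, (10) gives $J\ge G_T/4$. Also

$$G_T=\tfrac12n_T\log T+I_{>n_T},\qquad n_T\le12k_1T^4\le RT^4 .$$

If $n_T\le R$, then $\mathsf E(R)\le I_{>R}\le G_T$. Otherwise, taking $n=n_T$ in (1) gives $\mathsf E(R)\le4G_T$. In both cases $J\ge\mathsf E(R)/16$.

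*Case 2: $G_2<64k_1$.* Then $n_2\le192k_1$ and $I_{>n_2}\le64k_1$. The second inequality in (10) rearranges to

$$I_{>r+1}-J\le(1-1/k_1)(I_{>r}-J),\qquad r\ge n_2 .$$

Iterating from $n_2$ to $R$ gives

$$I_{>R}-J\le64k_1\,e^{-(R-n_2)/k_1}\le\epsilon.$$

Since $\mathsf E(R)\le I_{>R}$, the proof is complete. ∎

### B.4. Low Noise and Retrieval

**Lower bound in Theorem 3.3.** Fix $0<b<\max\{1-2a,(1-a)/3\}$ and take $T=d^b$. Then $\Gamma(k,T)=o(d)$ by (7). Since $I_i\ge\frac12\log d$ for all $i\le d$, we have $G_T=\frac b2d\log d$. Apply (8), and let $b$ increase to its upper limit. ∎

**Upper bounds on recall in Theorem 4.1.** Let $\psi(u,v)$ be the probability of success given $(u^1,v^1)=(u,v)$. Then $\mathsf R_N(\phi)=\mathbb E_\mu\psi$. By symmetry, $\int\psi(u,v)\,\mu_u(du)=1/N$ for every $v$.

For fixed $v$, $\psi$ is a nondecreasing function of $\phi$. So on any finite set, each superlevel set of $\psi(\cdot,v)$ agrees with one of $\phi(\cdot,v)$. These sets therefore have VC dimension at most $k$.

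For (a), convexity gives $e^{\psi\log N}\le1+N\psi$. Hence $h=\psi\log N-\log2$ is admissible, and Subsection B.3 applies to it.

For the second case of (b), take

$$T=d^{1-\epsilon},\qquad t=\tfrac\epsilon5\,d\log d,\qquad S=\{\psi>1/d\}.$$

Here $G_T=\frac{1-\epsilon}2d\log d$. For large $d$ we have $\mu_u(S_v)\le d/N\le e^{-(I-G_T)-2t}$. Lemma B.1 and the monotonicity of $\chi$ give

$$\mathsf R_N(\phi)\le\frac1d+\chi(t)\le\frac1d+\frac{\frac12\sqrt{3G_T}+\Gamma(k,T)}{t}\longrightarrow0 .$$

∎

## Appendix C. Constructions and Complexity Bounds

### C.1. A Tree Metric

**Lemma C.1.** *Consider $b$ canonical pairs, with joint law $\mu$ and total information $I$. There is a score $\phi$ of complexity at most two, with a one-dimensional latent space, such that*

$$\int e^\phi\,d\gamma\,d\gamma\le1,\qquad \mathbb E_\mu\Big(I-\frac b2\log b-\phi\Big)^+\le Cb .$$

*In particular, $\mathsf J_{\rm joint}\le\frac b2\log b+Cb$.*

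*Proof.* Choose an integer $m\ge1$ with $bm\log2\ge I$. Put $D_m=0$, and for $0\le j<m$ put

$$D_j=2^{-j}b^{-1/2}\,\mathrm{diag}\big((1-\sigma_i^2)^{-1/2}\big).$$

Let $p_j(\cdot\mid u)$ be the density of $\mathcal N(D_ju,\mathrm{Id})$. Let $p_j$ be its average over $u\sim\gamma$.

For each $j$, take a unit-rate Poisson process of points $(z,y,t)\in\mathbb R^b\times\mathbb R_+\times\mathbb R_+$, independent of the data. Among the points with $y\le p_j(z\mid u)$, select the one with least $t$, and call its first coordinate $Z_j(u)$. Then $Z_j(u)$ has density $p_j(\cdot\mid u)$. Each map $Z_j$ has countable range, and $Z_m$ is constant.

For fixed $u,v$, the selections differ only if the first point under either graph is not under both. This has probability at most

$$\int|p_j(z\mid u)-p_j(z\mid v)|\,dz\le|D_j(u-v)|.$$

Moreover, $\mathbb E_\mu|D_j(u-v)|^2\le2\cdot4^{-j}$.

Define nested cells

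$$C_j(u)=\{u':Z_l(u')=Z_l(u)\text{ for all }l\ge j\}.$$

Let $j^*(u,v)$ be the least $j$ with $v\in C_j(u)$. A union bound gives $\Pr(j^*>j)\le3\cdot2^{-j}$. Set

$$\phi(u,v)=\log\sum_{j=j^*}^m\frac{2^{-j-1}}{\gamma(C_j(u))}.$$

Points at which a selection is undefined, or which lie in a cell of measure zero, form a null set. We encode them as a fixed good point.

The $j$-th term of $e^\phi$ integrates to $2^{-j-1}$ under $\gamma\otimes\gamma$. This proves the first inequality.

The score is symmetric and depends only on the integer indices of $C_0(u)$ and $C_0(v)$. Its superlevel sets in either variable are cells or are empty. Any two cells are nested or disjoint, so no three points are shattered.

For the second inequality, put

$$\iota_j=\log\frac{p_j(Z_j(u)\mid u)}{p_j(Z_j(u))}.$$

For fixed Poisson processes, $e^{\iota_j}$ has $\gamma$-integral at most one over each cell of level $j$. Hence $\mathbb E[e^{\iota_j}\gamma(C_j(u))]\le1$. The variable $V=\iota_{j^*}-2(j^*+1)\log2-\phi$ satisfies

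$$e^V\le\sum_j2^{-j-1}e^{\iota_j}\gamma(C_j(u)).$$

So $\mathbb EV^+\le\mathbb Ee^V\le1$.

By (F7), $\operatorname{Var}\iota_j\le b$ and

$$\mathbb E\iota_j=\tfrac12\log\det(\mathrm{Id}+D_j^2)\ge I-\tfrac b2\log b-bj\log2 .$$

For $j=m$ this inequality holds by the choice of $m$. Combining these bounds with the Cauchy–Schwarz inequality gives

$$\mathbb E\Big(I-\frac b2\log b-\phi\Big)^+\le1+(b+2)\,\mathbb E(j^*+1)\log2+\sum_j\sqrt{b\,\Pr(j^*=j)}\le Cb .$$

Fix a realization of the Poisson processes for which this bound holds. Finally, $\mathsf J_{\rm joint}=I-\mathbb E_\mu\phi+\log\int e^\phi\,d\gamma\,d\gamma$. ∎

### C.2. Proofs of the Upper Bounds

**Theorem 3.1(b).** Fix $n\ge r$, and ignore canonical pairs with zero correlation. Treat the remaining pairs as follows.

- Score the first $r$ pairs by their exact log density ratio.
- Split pairs $r+1,\dots,n$ into at most $r$ blocks of size at most $n/r$, and use Lemma C.1 on each block.
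- Discard the rest.

Add the scores. The embedding dimension is at most $2r$. Joint losses add over independent blocks, so

$$\mathsf J_{\rm joint}\le\frac n2\log\frac nr+C(n-r)+I_{>n}.\tag{11}$$

Since $n-r\le n\log(n/r)$, minimizing over $n$ gives the bound $C\,\mathsf E(r)$.

It remains to bound the complexity. Fix points $u^1,\dots,u^M$, and consider one tree block with score $\phi_B$.

For a given $v$, the points minimizing $j^*(u^i,v)$ form the trace of a cell. Cells are nested or disjoint, so there are at most $2M$ nonempty traces. Choose one point $u^*$ in each trace. Outside the trace, $\phi_B(u^i,v)=\phi_B(u^i,u^*)$. Inside it, all the scores equal a single real number.

Now fix the traces in all blocks, which can be done in at most $(2M)^r$ ways. The $M$ numbers $\phi(u^i,v)-t$ are then affine functions of at most $2r+1$ real parameters: one for each tree, the first $r$ coordinates of $v$, and one common offset. By (F1), the number of superlevel patterns is at most

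$$(2M)^r(M+1)^{2r+1}.$$

So a shattered set has size at most $Cr\log(2r)$, which is at most $k$ if $c$ is small. The same argument applies with $u$ and $v$ exchanged. ∎

**Upper bound in Theorem 3.3.** For $a=0$, use Lemma C.1 with $b=d$. For $a>0$, use (11) with $n=d$ and $r=\lfloor ck/\log(2k)\rfloor$. ∎

**First case of Theorem 4.1(b).** Use the score of Lemma C.1 with $b=d$. Since $\int e^\phi\,d\gamma\,d\gamma\le1$, the probability that some wrong item scores above $\log N+d$ is at most $e^{-d}$. By Markov's inequality, the probability that the correct item scores at most $\log N+d$ is at most $Cd/(\epsilon d\log d-d)$ for large $d$. Both probabilities tend to zero. ∎

### C.3. Proof of Proposition 2.3

In (1), the superlevel sets are halfspaces or Euclidean balls. For cosine similarity this holds after normalizing the embeddings, and for hyperbolic distance it holds in the Poincaré model. Both families have VC dimension $n_e+1$.

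For (2) and (3), fix $M$ values of one embedding and let the other vary.

In (2), the maximizers are determined by at most $Mn_e^3$ linear comparisons. Once they are fixed, the scores are linear. By (F1) there are at most $(Mn_e^3+1)^{n_e}(M+1)^{n_e+1}$ superlevel patterns.

In (3), once the activation patterns of the earlier layers are fixed, the $MW$ inputs to the next layer are affine. This gives at most $(MW+1)^{n_eD}(M+1)^{n_e+1}$ patterns.

Comparing these counts with $2^M$ proves the bounds. ∎

## Appendix D. Useful Facts

**(F1) Counting.** By Sauer's lemma, a class of VC dimension at most $k$ has at most $(M+1)^k$ traces on $M$ points. For $M$ affine functions $f_i$ on $\mathbb R^p$, the vector $(1\{f_i>0\})_i$ takes at most $(M+1)^p$ values.

**(F2) Prediction** (see [15]). Let $A$ be a random member of a class of VC dimension at most $k$, independent of $n+1$ i.i.d. points. Given all the points and the first $n$ labels, the last label has entropy at most $k\log(n+2)/(n+1)$. This follows from (F1), the chain rule and exchangeability.

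**(F3) Packing** [20]. Let $P$ be a probability measure and $0<\eta\le1$. In a class of VC dimension at most $k$, a subfamily whose members satisfy $P(A\triangle B)\ge\eta$ pairwise has size at most $e(k+1)(2e/\eta)^k\le(30/\eta)^k$.

**(F4) Hypercontractivity** [21]. If $1<p\le q$ and $\theta^2(q-1)\le p-1$, then $\|P_\theta f\|_{L^q(\gamma)}\le\|f\|_{L^p(\gamma)}$.

**(F5) Transportation** [22]. An optimal quadratic coupling $(z,g)$ of a law $q$ and $\gamma$ satisfies $\mathbb E|z-g|^2\le2\,\mathsf D(q\|\gamma)$.

**(F6) Change of measure.** For probability measures $Q$ and $P$, any function $h$ and any event $S$,

$$\mathbb E_Qh\le\mathsf D(Q\|P)+\log\mathbb E_Pe^h,\qquad Q(S)\log\frac1{P(S)}\le\mathsf D(Q\|P)+\log2 .$$

**(F7) Gaussian information density.** Consider a scalar Gaussian pair with correlation $\varrho$, where $|\varrho|<1$. Under the joint law, the log density ratio of the joint law to the product of its marginals has mean $-\frac12\log(1-\varrho^2)$ and variance $\varrho^2$. Both quantities add over independent pairs.
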